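\documentclass[journal]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Sharp Refresh Conditions for Scalar Communication\\ in Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents solving a $d$-dimensional optimization problem can reach the
optimizer while exchanging only their projections on a shared random
direction. Rostami and Kia proved this for a continuous-time algorithm
whose direction is redrawn every $O(1/d)$ time units. We determine when
this restriction is needed. For the same algorithm, the answer depends
on the strong convexity modulus $m_f$ of the local costs. If $m_f\ge1$,
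convergence is exponential for every refresh interval, all gains, and
every direction distribution that spans $\R^d$. Multiplying the costs by
a constant puts any problem in this case. The threshold $1$ is exact:
for every $m_f<1$ we construct costs on which the algorithm diverges in
mean square. If $1/2<m_f<1$, a refresh interval independent of $d$
suffices. If $m_f<1/2$, stability is first lost at the interval
$(\rho^\star+o(1))/d$, where $\rho^\star$ solves an explicit scalar
equation. Our conditions contain the earlier one and also cover
unnormalized Gaussian directions.
\end{abstract}

\section{Introduction}
In distributed optimization, $N$ agents with private costs $f^i$ seek
the solution of
\begin{equation}\label{eq:problem}
 \min_{\xi\in\R^d}\ \sum\nolimits_{i=1}^N f^i(\xi)
\end{equation}
by exchanging messages along the edges of a graph. For large $d$, a link
may be too narrow to carry a state vector. Rostami and Kia~\cite{RK}
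therefore modify the algorithm of~\cite{KCM} so that each agent sends
one inner product, taken with a common random direction that is redrawn
every $\tau$ time units. Their theorem requires $\tau=O(1/d)$ and
isotropic directions of fixed norm. They observe that the bound appears
conservative, and they ask whether a sampled implementation can operate
with fewer than order $d$ scalars per unit time. This paper identifies
how large $\tau$ can be.

\emph{Related Work:} Scalar projections were used for network linear
equations in~\cite{WRYS}. Ren \emph{et al.}~\cite[Theorem~3]{Ren} treat
primal--dual flows with bounded, persistently exciting directions. They
need strong convexity only of the total cost, and conclude that suitable
gains exist. For full-vector exchange over a fixed connected graph, the
algorithm of~\cite{KCM} converges for all gains. Its guarantees under
switching require either a large coupling gain and connectivity at all
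times~\cite[Proposition~4]{KCM}, or an upper bound on the coupling
gain~\cite[Theorem~2]{LCH}. Li, Chesi, and Hong~\cite{LCH} also observe,
for quadratic costs, that their bound becomes mild when the curvature is
large. In discrete time, ProxSkip~\cite{ProxSkip} and
RandProx~\cite{RandProx} allow random communication by reducing the dual
step according to its variance. These results do not locate the
stability boundary of the algorithm of~\cite{RK} for given gains.

\emph{Contributions:} We show that the worst-case admissible range of
$\tau$ has three regimes. Its length is $(\rho^\star+o(1))/d$ for
$m_f<1/2$, is bounded below independently of $d$ for $1/2<m_f<1$, and is
infinite for $m_f\ge1$. A nonquadratic counterexample shows that the
last regime extends to no $m_f<1$. Both convergence criteria hold for
every $d$ and have explicit rates. For $m_f\ge1$ we also obtain a sampled
implementation that converges at any positive throughput.

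\section{Problem Formulation and Baseline Algorithm}
The agents communicate over a connected undirected graph whose Laplacian
$L$ has eigenvalues $0<\lambda_2\le\dots\le\lambda_N$. Stack the states
as $x=(x^1,\dots,x^N)$ and let $G(x)=\sum_if^i(x^i)$. With gains
$\alpha,\beta>0$ and $t_k=k\tau$, the algorithm of~\cite{RK} on
$[t_k,t_{k+1})$ is
\begin{subequations}\label{eq:alg}
\begin{align}
 \dot v&=\alpha\beta(L\otimes u_ku_k^\top)x,\\
 \dot x&=-\alpha\nabla G(x)-\beta(L\otimes u_ku_k^\top)x-v .
\end{align}
\end{subequations}
Agent $i$ transmits only $u_k^\top x^i$. The first assumption below is in
force throughout. The second is used only where stated.

\begin{assump}\label{as:cost}
Each $f^i$ is $m_f$-strongly convex, $m_f>0$, with $\ell_f$-Lipschitz
gradient. The initial state satisfies $\sum_iv^i(0)=0$, and the $u_k$ are
independent copies of a random vector $u\in\R^d$.
\end{assump}

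Write $\hat u=u/\|u\|$, with $\hat u=0$ if $u=0$.

\begin{assump}\label{as:iso}
Almost surely $u\ne0$ and $\E[\hat u\hat u^\top\mid\|u\|]=I_d/d$.
Moreover, $\E\|u\|^2=d$ and $\E\|u\|^4\le3d^2$.
\end{assump}

Assumption~\ref{as:iso} holds for $u\sim\mathcal N(0,I_d)$. It also holds
whenever
\begin{equation}\label{eq:fixed}
 \E[uu^\top]=I_d,\qquad\|u\|^2=d,
\end{equation}
for example for Rademacher directions and for coordinate directions
$u=\sqrt d\,e_j$ with $j$ uniform. The next result is the one we improve.
It is used only for comparison.

\begin{thm}[Theorem 3.1 of \cite{RK}]\label{thm:RK}
Under \eqref{eq:fixed}, algorithm \eqref{eq:alg} converges exponentially
in mean square and almost surely for $\tau\le\bar\tau_d$. The explicit
constant $\bar\tau_d$ defined there satisfies
\[
 \bar\tau_d\le\min\Big\{\frac1{4\alpha d},\
 \frac1{32\beta\lambda_Nd\sqrt{2+\alpha^2}},\ \frac{c_0}{16K_0}\Big\},
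\]
where $c_0\le\frac12\min\{\alpha m_f,m_f/(\alpha\ell_f^2)\}$ and
$K_0\ge e^2(1+\alpha)^2(1+(1+\alpha)^2)$.
\end{thm}

\section{Scalar Communication with Long Holding Intervals}

\subsection{Error Dynamics}
Let $x^\star$ consist of $N$ copies of the solution of
\eqref{eq:problem}, and let $v^\star=-\alpha\nabla G(x^\star)$. Set
\[
 z=x-x^\star,\quad w=(v-v^\star)/\alpha,\quad\zeta=(z,w),
\]
and $h(z)=\nabla G(x^\star+z)-\nabla G(x^\star)$. A prime denotes
differentiation in the time $s=\alpha t$, in which a holding interval has
length $\sigma=\alpha\tau$. With
$M=(\beta/\alpha)L\otimes u_ku_k^\top$, algorithm \eqref{eq:alg} becomes
\begin{equation}\label{eq:err}
 z'=-Mz+F,\qquad w'=Mz,\qquad F=-h(z)-w .
\end{equation}
The blocks of $w$ sum to zero at all times. As in~\cite{KCM,RK}, we use
the variable $q=z+w$, whose derivative $q'=F$ does not involve $M$. Let
$z_\perp$ be the component of $z$ orthogonal to the consensus subspace,
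and let $\Pi=I_N\otimes\hat u\hat u^\top$ for the current direction.

We say that \eqref{eq:alg} \emph{converges with constant} $\nu<\infty$ if,
for some $C$ and all initial states and all $k$,
\begin{equation}\label{eq:conv}
 \E\Big[\sup_{[t_k,t_{k+1}]}\|\zeta\|^2\Big]
 \le C(1+1/\nu)^{-k}\|\zeta(0)\|^2 .
\end{equation}
Almost sure exponential convergence then follows from Markov's inequality
and the Borel--Cantelli lemma. We say that \eqref{eq:alg} \emph{diverges}
if $\sup_k\E\|\zeta(t_k)\|^2=\infty$ for some initial state.

\subsection{Why a Long Holding Interval Can Fail}\label{sec:fail}
We first describe two mechanisms informally. Suppose that $\tau$ is small
and $d\tau$ is large, so that each direction is visited briefly, strongly,
and rarely. For the costs $\frac{m_f}2\|\cdot\|^2$, a disagreement
component settles at $z=-w/m_f$ between visits. A visit sends $z$ to zero
and preserves $q$, so it multiplies $w$ by $1-1/m_f$. This is unstable
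when $m_f<1/2$. A stiff nonquadratic cost can do more harm. During a
visit it can turn the state into a new coordinate with almost no loss of
length. The integrator records this motion, and the next settling phase
amplifies it by $1/m_f$. This is unstable when $m_f<1$.

The following costs realize the second mechanism. Let $N=2$ and $m_f<1$,
and let $\varphi$ be the planar function of Lemma~\ref{lem:turn}. For
$a,b\in\R^r$, with indices modulo $r$, and for $\eta>0$, put
\begin{align}
 \Psi(a,b)&=\sum\nolimits_{n=1}^r\varphi(b_{n-1},\,b_n+a_n/\eta),
 \nonumber\\
 f(a,b)&=\tfrac{m_f}2\|(a,b)\|^2+\Psi(a,b)/\sigma .\label{eq:bad}
\end{align}
At $(a,b,\xi)\in\R^{2r}\times\R^{d-2r}$, define
$f^1=f(a,b)+\frac{m_f}2\|\xi\|^2$ and
$f^2=f(-a,b)+\frac{m_f}2\|\xi\|^2$. Then $x^\star=v^\star=0$. Under
coordinate directions, the subspace
\[
 x^1=(a,b,0),\ \ x^2=(-a,b,0),\ \ v^1=-v^2=\alpha(w,0,0)
\]
is invariant, where now $w\in\R^r$. On it,
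\begin{equation}\label{eq:red}
 a'=-\nabla_af-w-g_dEa,\ \ b'=-\nabla_bf,\ \ w'=g_dEa,
\end{equation}
with $g_d=\beta\lambda_2d/\alpha$. If the coordinate $a_n$ is drawn, then
$E=e_ne_n^\top$ and we call the interval a \emph{hit on $n$}. Otherwise
$E=0$ and the interval is \emph{idle}. During idle intervals $w$ is
constant, and $(a,b)$ approaches
\[
 Z(w)=\arg\min\nolimits_{a,b}\{f(a,b)+w^\top a\}
\]
at least as fast as $e^{-m_fs}$. The map $Z$ is $1/m_f$-Lipschitz. Both
$Z$ and the flow of \eqref{eq:red} are positively homogeneous.

\subsection{Convergence and Divergence Thresholds}

\emph{A Lyapunov function for $m_f\ge1$.} In this case
\[
 \psi(z)=G(x^\star+z)-G(x^\star)-\nabla G(x^\star)^\top z-\tfrac12\|z\|^2
\]
is convex and nonnegative, and $g=\nabla\psi(z)=h(z)-z$ is
$\ell_f$-Lipschitz in $z$. We average the tangent planes of $\psi$ along
the trajectory by setting
\[
 y'=g-y,\qquad c'=z^\top g-\psi(z)-c,
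\]
with $y(0)=0$ and $c(0)=0$. This device underlies Zames--Falb
multipliers~\cite{ZF} and Nesterov's estimate sequences~\cite{Nes}. The
agents do not compute $y$ or $c$. With $B=e^{-s}\|q(0)\|^2$, define
\begin{equation}\label{eq:V}
 V=\exp(e^{-s})\big(\tfrac12\|z\|^2+c+B\big).
\end{equation}
The decay of $V$ is governed by $\theta=\min\{\sigma,1/(8\ell_f)\}$ and
\begin{equation}\label{eq:mu}
 \mu=\lambda_{\min}\Big(\E\big[\min\{1,\beta\lambda_2\theta\|u\|^2/\alpha\}
 \,\hat u\hat u^\top\big]\Big)\le1 .
\end{equation}
Note that $\mu>0$ unless $u$ lies almost surely in a proper subspace.

\emph{A Lyapunov function for general $m_f$.} Under
Assumption~\ref{as:iso}, let
\[
 W=I_N-e^{-\beta\tau\|u\|^2L},\qquad
 J=I-e^{-\sigma M}=W\otimes\hat u\hat u^\top .
\]
The nonzero eigenvalues of $W$ are
$W_i=1-e^{-\beta\lambda_i\tau\|u\|^2}$, and
$\bar J=\E J=(\E W)\otimes I_d/d$. With $\dagger$ denoting the
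pseudoinverse, define
\begin{equation}\label{eq:Veps}
 V_\varepsilon=\tfrac12\|z\|^2+\tfrac\varepsilon2\|q\|^2
 +\tfrac\sigma2w^\top\bar J^\dagger w .
\end{equation}
This has the form used in~\cite{KCM}, except that $w$ is weighted by the
inverse of the mean update over a whole interval, in the spirit
of~\cite{ProxSkip,RandProx}. The resulting curvature thresholds are
\begin{equation}\label{eq:Phi}
 \Phi_\pm=\max_{i\ge2}\bigg[\frac{\E W_i^2}{2\,\E W_i}
 -\Big(1\mp\frac1{2d}\Big)\frac{\E[W_i(2-W_i)]}{2\alpha d\tau}\bigg]_+ .
\end{equation}
They satisfy $0\le\Phi_-\le\Phi_+<1/2$.

The Appendix contains the supporting estimates.
Lemmas~\ref{lem:diss} and~\ref{lem:drop} show that $V$ decreases along
every trajectory and bound its decrease. Lemma~\ref{lem:step} gives a
two-sided estimate for the drift of $V_\varepsilon$ that is uniform in
$d\tau$. Lemmas~\ref{lem:turn}--\ref{lem:cone} analyze the costs
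\eqref{eq:bad}.

\begin{thm}\label{thm:main}
Let $\alpha,\beta>0$ be arbitrary.
\begin{enumerate}
\item[(i)] If $m_f\ge1$ and $u$ does not lie almost surely in a proper
subspace, then \eqref{eq:alg} converges for every $\tau>0$, with
$C=56\ell_f$ and
\[
 \nu=\frac{11}{\alpha\tau}+\frac{170\,\ell_f}\mu .
\]
\item[(ii)] If Assumption~\ref{as:iso} holds and
\begin{equation}\label{eq:suff}
 m_f\ge\Phi_++200\,\alpha\tau(1+\ell_f)^2,
\end{equation}
then \eqref{eq:alg} converges with
\[
 \nu=\frac{8(1+\ell_f)^2}{m_f-\Phi_+}
 \Big(d+\frac1{\alpha\tau}+\frac1{\beta\lambda_2\tau}\Big).
\]
\item[(iii)] If Assumption~\ref{as:iso} holds and
\begin{equation}\label{eq:nec}
 m_f\le\Phi_--200\,\alpha\tau(1+m_f)^2,
\end{equation}
then \eqref{eq:alg} diverges for the costs $f^i=\frac{m_f}2\|\cdot\|^2$.
\item[(iv)] For every $m_f<1$ there are $\sigma_1,\ell_1>0$, depending
only on $m_f$, with the following property. For two agents, coordinate
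directions, $\tau=\sigma_1/\alpha$, and all sufficiently large $d$,
algorithm \eqref{eq:alg} diverges for some costs that satisfy
Assumption~\ref{as:cost} with $\ell_f=\ell_1$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{(i)} Let $V_k$ be the value of \eqref{eq:V} at $t_k$.
Lemma~\ref{lem:drop} gives
\[
 \E V_{k+1}\le\Big(\frac{11}\theta+9\ell_f+\frac{72\ell_f}\mu\Big)
 (\E V_k-\E V_{k+1}).
\]
The coefficient is at most $\nu$, because $1/\theta\le1/\sigma+8\ell_f$
and $\mu\le1$. Thus $\E V_k\le(1+1/\nu)^{-k}V_0$. By
Lemma~\ref{lem:diss}, $V$ is nonincreasing, $\|\zeta\|^2\le8\ell_fV$, and
$V_0\le7\|\zeta(0)\|^2$. This proves \eqref{eq:conv}.

\emph{(ii)} Let $\Lambda=1+\ell_f$, $\kappa=m_f-\varepsilon\Lambda^2/2$,
and
\begin{equation}\label{eq:Q}
 Q(z,w)=\kappa\|z\|^2+z^\top w+\tfrac\varepsilon2\|w\|^2 .
\end{equation}
We have $z^\top h\ge m_f\|z\|^2$ and, by Young's inequality,
\[
 (\tfrac12\|q\|^2)'=-(z+w)^\top(h+w)
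 \le\tfrac12\Lambda^2\|z\|^2-\tfrac12\|w\|^2 .
\]
Condition on the state $(z_0,w_0)$ at a refresh, and place the time origin
there. For $\varepsilon\ge0$, the increment $[V_\varepsilon]_0^\sigma$ is
then at most
\begin{equation}\label{eq:Xi}
 \Xi=-\int_0^\sigma\!\big(z^\top Mz+Q(z,w)\big)ds
 +\tfrac\sigma2\big[w^\top\bar J^\dagger w\big]_0^\sigma .
\end{equation}
Take $\varepsilon=(m_f-\Phi_+)/\Lambda^2\le1/4$. Then
$\kappa=(m_f+\Phi_+)/2\le\ell_f$, and \eqref{eq:suff} says that
$\sigma\le\varepsilon/200$. In particular $\sigma\Lambda\le1/200$, so
Lemma~\ref{lem:step} applies. We use its notation $S,D,\Xi_0$.
Assumption~\ref{as:iso} gives
\begin{align*}
 \E[J\bar J^\dagger J]&=\E[W^2](\E W)^\dagger\otimes I_d,\\
 \E[J(2I-J)]&=\E[W(2I-W)]\otimes I_d/d .
\end{align*}
Diagonalizing $L$ and using \eqref{eq:Phi}, we obtain
\[
 \Xi_0+\frac D{4d}\le\sigma(\Phi_+-\kappa)\|z_0\|^2
 -\frac{\sigma\varepsilon}2\|w_0\|^2=-\frac{\sigma\varepsilon}2S^2 .
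\]
Consequently
\[
 \E[V_\varepsilon]_0^\sigma
 \le-\tfrac12\sigma\varepsilon S^2+52\sigma^2S^2
 \le-\tfrac15\sigma\varepsilon S^2 .
\]
By \eqref{eq:Wlow} and $1/(1-e^{-\xi})\le1+1/\xi$ for $\xi>0$,
\[
 \frac{V_\varepsilon(z_0,w_0)}{S^2}\le1+\frac{\sigma d}{2\,\E W_2}
 \le1+\frac{3\alpha}2\Big(d\tau+\frac1{\beta\lambda_2}\Big).
\]
Hence $\E V_\varepsilon$ contracts by the factor
$1-1/\nu\le(1+1/\nu)^{-1}$ over each interval. Since $V_\varepsilon$ is
positive definite and $\|\zeta\|\le3S$ within the interval,
\eqref{eq:conv} follows.

\emph{(iii)} Now $h=m_fz$, so we may take $\Lambda=1+m_f$. Let
$\varepsilon=(m_f-\Phi_-)/\Lambda^2\in(-\frac12,0)$. Then
$0<\kappa<\frac12$ and $\sigma\le|\varepsilon|/200$, and
Lemma~\ref{lem:step} applies again. Because $z^\top h=m_f\|z\|^2$ and
$\varepsilon<0$, we now have $[V_\varepsilon]_0^\sigma\ge\Xi$.

Restrict $z$ and $w$ to the eigenspace of $L\otimes I_d$ for an index that
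attains the maximum in $\Phi_-$. This restriction is invariant, and on it
$\Xi_0-D/(4d)=\sigma|\varepsilon|S^2/2$. Therefore
\[
 \E[V_\varepsilon]_0^\sigma\ge\tfrac15\sigma|\varepsilon|S^2
 \ge c_1V_\varepsilon(z_0,w_0)
\]
for a constant $c_1>0$. An initial state with $w=0$ and $z\ne0$ has
$V_\varepsilon>0$. From such a state, $\E V_\varepsilon$ and hence
$\E\|\zeta(t_k)\|^2$ grow geometrically.

\emph{(iv)} Take $\gamma_0>1$ and $r$ from Lemma~\ref{lem:cone}. Choose
$\pi_0>0$ with $(1-3\pi_0)\gamma_0^2>1$, and then integers $H_0,H_1$ with
$re^{-H_0}\le\pi_0$ and $H_0r/H_1\le\pi_0$. For this $H_1$, fix $\eta$,
$\sigma=\sigma_1$, and the cone $\mathcal K$ as in that lemma. Let
$\ell_1$ be the Lipschitz constant of $\nabla f$ in \eqref{eq:bad}. All
these choices depend only on $m_f$.

Divide time into windows of $H_0d$ intervals. Call a window \emph{good} if
every index is hit, there are at most $H_1$ hits, and each hit is
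immediately preceded and followed by at least $k_0$ idle intervals of the
window. The three requirements fail with probabilities at most
\[
 re^{-H_0},\qquad H_0r/H_1,\qquad(H_0r^2+2r)k_0/d,
\]
respectively. Let
\[
 \mathcal A=\{(a,b,w):w\in\mathcal K,\ \|(a,b)-Z(w)\|\le\|w\|_\infty\}.
\]
Start a good window in the compact set $\mathcal A\cap\{\|w\|_\infty=1\}$.
Let $w^+$ be the image of $w$ under the maps $T_n$ of Lemma~\ref{lem:cone},
composed in the order of the hits. Each idle stretch reduces the distance
from $(a,b)$ to the current $Z(w)$ by a factor of at most
$e^{-m_f\sigma k_0}$. Together with Lemma~\ref{lem:hit}, this shows that
the distance from the final state to $(Z(w^+),w^+)$ tends to zero as
$k_0,d\to\infty$. The convergence is uniform over initial states and good
windows, since there are at most $H_1$ hits.

By Lemma~\ref{lem:cone}, $w^+$ ranges over a compact subset of the
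interior of $\mathcal K$ on which $\|w^+\|_\infty>\gamma_0$. Fix $k_0$
large. For all large $d$, every good window then ends in $\mathcal A$ and
multiplies $\|w\|_\infty$ by at least $\gamma_0$. By homogeneity this holds
for every starting state in $\mathcal A$. For large $d$, the windows are
independently good with probability at least $1-3\pi_0$. Starting in
$\mathcal A$, after $j$ windows we therefore have
\[
 \E\|w\|_\infty^2\ge\big((1-3\pi_0)\gamma_0^2\big)^j\|w(0)\|_\infty^2,
\]
which tends to infinity.
\end{proof}

Fix the graph, the gains, and $m_f\le\ell_f$. Let $\tau_d^\star$ be the
supremum of all $T$ such that \eqref{eq:alg} converges for every
$\tau\le T$, all costs in Assumption~\ref{as:cost}, and all distributions
satisfying \eqref{eq:fixed}. Thus $\tau_d^\star$ is the best possible
bound in Theorem~\ref{thm:RK}.

\begin{cor}\label{cor:three}
The bound $\tau_d^\star$ behaves as follows.
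\begin{enumerate}
\item[(a)] If $m_f<1/2$, then $d\tau_d^\star\to\rho^\star$ as
$d\to\infty$, where $\rho^\star$ is the unique positive solution of
\begin{equation}\label{eq:rho}
 \big(1-e^{-\beta\lambda_N\rho}\big)
 \Big(1-\frac{1+e^{-\beta\lambda_N\rho}}{\alpha\rho}\Big)=2m_f .
\end{equation}
\item[(b)] If $1/2<m_f<1$, then for every $d$,
\[
 \tau_d^\star\ge\frac{m_f-1/2}{200\,\alpha(1+\ell_f)^2}.
\]
If also $N=2$ and $\ell_f\ge\ell_1$, then
$\tau_d^\star\le\sigma_1/\alpha$ for large $d$.
\item[(c)] If $m_f\ge1$, then $\tau_d^\star=\infty$ for every $d$.
\end{enumerate}
\end{cor}

\begin{proof}
Parts (b) and (c) follow from Theorem~\ref{thm:main} and $\Phi_+<1/2$. For
(a), write $\rho=d\tau$. Under \eqref{eq:fixed},
$W_i=1-e^{-\beta\lambda_i\rho}$, and the bracket in \eqref{eq:Phi} equals
\[
 \frac{W_i}2\Big(1-\Big(1\mp\frac1{2d}\Big)\frac{2-W_i}{\alpha\rho}\Big).
\]
Where it is positive, it increases with $W_i$ and with $\rho$. So the
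maximum is attained at $i=N$, and $\Phi_\pm$ are nondecreasing in $\rho$.
As $d\to\infty$, both tend to half the positive part of the left side of
\eqref{eq:rho}. This limit is continuous, vanishes near $0$, is strictly
increasing where positive, and tends to $1/2$. Hence $\rho^\star$ exists
and is unique. If $\rho<\rho^\star$ and $d$ is large, then \eqref{eq:suff}
holds for all $\tau\le\rho/d$. If $\rho>\rho^\star$ and $d$ is large, then
\eqref{eq:nec} holds at $\tau=\rho/d$.
\end{proof}

\begin{rem}[Comparison with Theorem~\ref{thm:RK}]
Condition \eqref{eq:suff} holds whenever Theorem~\ref{thm:RK} applies.
Indeed, $\alpha d\tau\le1/4$ gives $\Phi_+=0$. Also
$K_0\ge\max\{14,118\alpha^2\}$, so $\alpha\tau\le m_f/3776$ and
$\alpha\tau\ell_f^2\le m_f/448$. Therefore
\[
 200\alpha\tau(1+\ell_f)^2\le400\,m_f\big(\tfrac1{3776}+\tfrac1{448}\big)<m_f .
\]
In this range the time constant $\tau\nu$ is bounded independently of $d$,
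as it is in~\cite{RK}.
\end{rem}

\begin{rem}[Removing the refresh condition]
Dividing all costs by a known common lower bound $m_f$ leaves the optimizer
unchanged. It amounts to using the gain $\alpha/m_f$ on the gradient in
\eqref{eq:alg}. Part (i) then applies to every problem in
Assumption~\ref{as:cost}, with $\ell_f/m_f$ in place of $\ell_f$. This
choice requires no knowledge of $\tau$, $d$, $\ell_f$, the graph, or the
direction distribution, and it adds no states.
\end{rem}

\subsection{Sampled Messages and Throughput}
Part (i) also holds when exactly one scalar is sent per refresh. Switch the
coupling off between refreshes, so that $M=0$, and at $t_k$ update
\[
 x\leftarrow x-J_kx,\quad v\leftarrow v+\alpha J_kx,\quad
 J_k=\lambda_N^{-1}L\otimes\hat u_k\hat u_k^\top,
\]
using the old value of $x$ in both. The jump preserves $q$, $y$, $c$, and
$\sum_iv^i$, and it does not increase $\|z_\perp\|$. It lowers $V$ by at
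least $\frac12z^\top J_kz\ge\frac{\lambda_2}{2\lambda_N}\|\Pi z_\perp\|^2$.
Take values at $t_k$ just before the jump. Then Lemma~\ref{lem:diss} and
\eqref{eq:drop1} remain valid, and \eqref{eq:drop2} holds with
$\mu=(\lambda_2/\lambda_N)\lambda_{\min}(\E\hat u\hat u^\top)$. Part (i)
follows with this $\mu$. Thus any positive throughput $1/\tau$ suffices
for exponential convergence.

The total number of scalars is a different matter. Under \eqref{eq:fixed}
and with the other parameters fixed, both versions of (i) give $\nu=O(d)$.
Order $d$ refreshes are also needed to halve the mean-square error. Each
block of $w(t_k)-w(0)$ lies in the span of $k$ directions, and the mean
projector onto this span has trace at most $k$. Hence some nonzero initial
state with $z(0)=0$ has $\E\|\zeta(t_k)\|^2\ge(1-k/d)\|\zeta(0)\|^2$.

\section{Numerical Example}
We evaluate the bounds for the parameters of~\cite[Section~IV]{RK}. No new
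simulations are reported. There $\alpha=\beta=1$ and $m_f=0.3$, and the
graph is bipartite with all weighted degrees equal to $1/2$, so
$\lambda_N=1$. Theorem~\ref{thm:RK} requires $d\tau\le1/(32\sqrt3)<0.019$.
The left side of \eqref{eq:rho} is approximately $0.5995$ at $\rho=2.89$
and $0.6012$ at $\rho=2.90$. The true high-dimensional limit is therefore
$\rho^\star\approx2.89$, more than $150$ times the earlier bound.

This is consistent with the convergence observed in~\cite{RK} at $d\tau=2$,
although $d=64$ is too small for \eqref{eq:suff} to certify that
experiment. After the costs are multiplied by $10/3$, part (i) certifies
every $\tau$ in every dimension.

\section{Conclusions}
The refresh rate needed by the scalar-communication algorithm changes at
the curvatures $m_f=1/2$ and $m_f=1$. Below the first, we found the exact
leading constant of the worst-case bound. From the second on, no bound is
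needed, and this threshold cannot be lowered. Some questions remain open.
We have not determined the order of $\tau_d^\star$ at the single value
$m_f=1/2$. The upper bound in Corollary~\ref{cor:three}(b) is proved only
for two agents and large $\ell_f$. Our divergence results concern the mean
square, and the almost sure thresholds may differ.

\appendix[Auxiliary Results]
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lem}{0}
\renewcommand{\thelem}{A.\arabic{lem}}

\begin{lem}[Pathwise dissipation]\label{lem:diss}
Let $m_f\ge1$, $\Gamma=\psi(z)-y^\top z+c$, and $R=\Gamma+B/2$. For every
sequence of directions,
\begin{gather}
 V'\le-(z^\top Mz+R),\qquad\|F\|^2\le4\ell_fR,\label{eq:diss}\\
 \|\zeta\|^2/(8\ell_f)\le V\le11R+9\ell_f\|z_\perp\|^2,\label{eq:sand}
\end{gather}
and $V(0)\le7\|\zeta(0)\|^2$.
\end{lem}

\begin{proof}
We use $\ell_f\ge1$ throughout. The affine function $\xi\mapsto y^\top\xi-c$
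is a convex combination of tangent planes of $\psi$ and of the zero
function. Hence $\psi(\xi)-y^\top\xi+c\ge0$ for all $\xi$. A nonnegative
function with $\ell_f$-Lipschitz gradient is at least its squared gradient
norm divided by $2\ell_f$. At $\xi=z$ and $\xi=0$ this gives
\begin{equation}\label{eq:gap}
 \Gamma\ge\|g-y\|^2/(2\ell_f),\qquad c\ge\|y\|^2/(2\ell_f).
\end{equation}
Since $q'=-g-q$, we have $q=b-y$ with $b=e^{-s}q(0)$, and $\|b\|^2\le B$.
Thus $F=y-g-b$ and $\|F\|^2\le4\ell_f\Gamma+2B\le4\ell_fR$.

For $U=\frac12\|z\|^2+c$, substitution in \eqref{eq:err} yields
\[
 U'=-z^\top Mz-\Gamma-z^\top b .
\]
Moreover, $-z^\top b\le e^{-s}U+B/2$ and $B'=-B$. Hence
$V'\le-\exp(e^{-s})(z^\top Mz+R)$, which proves \eqref{eq:diss}.

Let $\bar z=z-z_\perp$. From $y=b-z-w$ and $w^\top\bar z=0$ we get
$y^\top\bar z=b^\top\bar z-\|\bar z\|^2$. Using $c\le\Gamma+y^\top z$,
Young's inequality, and \eqref{eq:gap},
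\begin{align*}
 U&\le\Gamma+\tfrac12\|b\|^2+\tfrac12\|z_\perp\|^2+y^\top z_\perp\\
 &\le R+\tfrac12c+\tfrac32\ell_f\|z_\perp\|^2 .
\end{align*}
As $c\le U$, it follows that $U+B\le4R+3\ell_f\|z_\perp\|^2$. Since
$V\le e(U+B)$, this gives the upper bound in \eqref{eq:sand}. The lower
bound follows from $\|w\|^2\le3(B+2\ell_fc+\|z\|^2)$. Finally,
$V(0)=e(\frac12\|z(0)\|^2+\|q(0)\|^2)\le7\|\zeta(0)\|^2$.
\end{proof}

\begin{lem}[Decrease over one interval]\label{lem:drop}
Let $m_f\ge1$ and $\Delta_k=V_k-V_{k+1}$, and let $\E_k$ denote
expectation given $u_0,\dots,u_{k-1}$. Then
\begin{align}
 V_{k+1}&\le(11/\theta+9\ell_f)\Delta_k+18\ell_f\|z_\perp(t_k)\|^2,
 \label{eq:drop1}\\
 \E_k\Delta_k&\ge\tfrac\mu4\|z_\perp(t_k)\|^2 .\label{eq:drop2}
\end{align}
\end{lem}

\begin{proof}
Let $\mathcal I$ be the first $\theta$ units of scaled time in the
interval, and let $P=\int_{\mathcal I}\|F\|$. By \eqref{eq:diss} and the
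Cauchy--Schwarz inequality,
\[
 \Delta_k\ge\int_{\mathcal I}(z^\top Mz+R),\qquad
 P^2\le\tfrac12\int_{\mathcal I}R .
\]
Since $M\succeq0$ annihilates the consensus subspace,
$\|z_\perp\|\le\|z_\perp(t_k)\|+P$ on $\mathcal I$. Thus
$\|z_\perp\|^2\le2\|z_\perp(t_k)\|^2+\Delta_k$ there. Averaging
\eqref{eq:sand} over $\mathcal I$, where $V\ge V_{k+1}$, gives
\eqref{eq:drop1}.

Let $a=\Pi z_\perp$, with initial value $a_0$. It satisfies
\[
 (\tfrac12\|a\|^2)'=-z^\top Mz+a^\top F
\]
and $z^\top Mz\ge(\beta\lambda_2/\alpha)\|u\|^2\|a\|^2$. If
$\|a\|\ge\|a_0\|/2$ throughout $\mathcal I$, then
$\Delta_k\ge\beta\lambda_2\theta\|u\|^2\|a_0\|^2/(4\alpha)$. Otherwise
$\|a\|$ passes from $\|a_0\|$ to $\|a_0\|/2$ on a subinterval where
$\|a\|\le\|a_0\|$. In that case
\[
 \tfrac38\|a_0\|^2\le\int_{\mathcal I}z^\top Mz+\|a_0\|P
 \le\Delta_k+\tfrac18\|a_0\|^2,
\]
because $\|a_0\|P\le\frac18\|a_0\|^2+2P^2$. In both cases
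$\Delta_k\ge\frac14\min\{1,\beta\lambda_2\theta\|u\|^2/\alpha\}\|a_0\|^2$.
Taking $\E_k$ and using \eqref{eq:mu} gives \eqref{eq:drop2}.
\end{proof}

\begin{lem}[Two-sided drift estimate]\label{lem:step}
Let Assumption~\ref{as:iso} hold, let $\Lambda=1+\ell_f$, and suppose that
$\sigma\Lambda\le1/200$, $|\varepsilon|\le\frac12$, and
$0\le\kappa\le\Lambda-\frac12$. For an interval starting at $(z_0,w_0)$,
define $Q$ and $\Xi$ by \eqref{eq:Q} and \eqref{eq:Xi}, and set
\begin{align*}
 S^2&=\Lambda^2\|z_0\|^2+\|w_0\|^2,\qquad D=z_0^\top\E[J(2I-J)]z_0,\\
 \Xi_0&=\tfrac\sigma2z_0^\top\E[J\bar J^\dagger J]z_0-\tfrac12D
 -\sigma\kappa\|z_0\|^2-\tfrac{\sigma\varepsilon}2\|w_0\|^2 .
\end{align*}
Then $\|\zeta\|\le3S$ on the interval, and
\[
 |\E\Xi-\Xi_0|\le D/(4d)+52\sigma^2S^2 .
\]
\end{lem}

\begin{proof}
Put $p=2.5\sigma S$ and $\delta=\sqrt{D/d}$. Then $\Lambda p\le S/80$.
Also $D\le\|z_0\|^2/d$, so $D\le\|z_0\|\delta$. The matrices
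$J_s=I-e^{-sM}$ commute and satisfy $0\preceq J_s\preceq J\preceq\Pi$ for
$s\le\sigma$. Variation of constants and $q'=F$ give
\begin{align}
 z(s)&=(I-J_s)z_0+\int_0^s(I-J_{s-s'})F(s')\,ds',\label{eq:zv}\\
 w(s)&=w_0+J_sz_0+\int_0^sJ_{s-s'}F(s')\,ds'.\label{eq:wv}
\end{align}

\emph{Step 1: size of the integral terms.} Let
$X=\int_0^\sigma\|\Pi F\|$. We claim that
\begin{equation}\label{eq:X}
 \int_0^\sigma\|F\|\le p,\qquad\E\big[X^2\mid\|u\|\big]\le p^2/d .
\end{equation}
Let $z^\circ$ solve $(z^\circ)'=F^\circ:=-h(z^\circ)-w_0$ from $z_0$. It
does not depend on $u$. It is the gradient flow of a convex function, so
$\|F^\circ(s)\|\le\|F^\circ(0)\|\le\sqrt2S$. Put
$X^\circ=\int_0^\sigma\|\Pi F^\circ\|$ and
$Y=\int_0^\sigma\|F-F^\circ\|$, so that $X\le X^\circ+Y$. We have
$\|w-w_0\|\le\|\Pi z_0\|+X$ and $\|z-z^\circ\|\le Y+\|w-w_0\|$. Hence
$\|F-F^\circ\|\le\Lambda(\|\Pi z_0\|+X^\circ+2Y)$, and integration gives
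\[
 Y\le\sigma\Lambda(\|\Pi z_0\|+X^\circ)/0.99 .
\]
The bounds $\Lambda\|\Pi z_0\|\le S$ and $X^\circ\le\sqrt2\sigma S$ give
$Y\le1.02\sigma S$, and hence the first claim. In the conditional $L^2$
norm given $\|u\|$, both bounds improve by the factor $d^{-1/2}$, by
Assumption~\ref{as:iso} and Minkowski's inequality. This gives the second
claim. The bound $\|\zeta\|\le3S$ now follows from
\eqref{eq:zv}--\eqref{eq:wv}.

\emph{Step 2: the dissipation.} For every $\xi$,
\[
 \int_0^\sigma\|M^{1/2}e^{-sM}\xi\|^2ds
 =\tfrac12\xi^\top J(2I-J)\xi\le\tfrac12\|\Pi\xi\|^2 .
\]
By \eqref{eq:zv} and Minkowski's inequality, the square roots of
$\int_0^\sigma z^\top Mz$ and $\frac12z_0^\top J(2I-J)z_0$ differ by at
most $X/\sqrt2$. With \eqref{eq:X} and Cauchy--Schwarz, this gives
\begin{equation}\label{eq:e1}
 \Big|\E\int_0^\sigma z^\top Mz-\tfrac12D\Big|\le p\delta+\tfrac12p^2 .
\end{equation}

\emph{Step 3: the form $Q$.} If the integrals in
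\eqref{eq:zv}--\eqref{eq:wv} are omitted, $Q(z,w)-Q(z_0,w_0)$ equals
\begin{multline*}
 z_0^\top J_s\big[-\kappa(2I-J_s)+I-J_s+\tfrac\varepsilon2J_s\big]z_0\\
 -(1-\varepsilon)w_0^\top J_sz_0 .
\end{multline*}
The first term is at most $(\kappa+\frac12)z_0^\top J(2I-J)z_0$ in absolute
value, and this has mean at most $\Lambda D\le\Lambda\|z_0\|\delta$. Since
$0\preceq\E J_s\preceq I/d$, we also have
$\|(\E J_s)z_0\|^2\le z_0^\top(\E J_s)z_0/d\le\delta^2$. The mean of the
display is therefore at most
$(\Lambda\|z_0\|+1.5\|w_0\|)\delta\le2S\delta$ in absolute value. Each
omitted integral has norm at most $p$. Restoring them changes $Q$ by at
most
\[
 p\big(3.5\Lambda\|z_0\|+1.5\|w_0\|\big)+1.75\Lambda p^2\le4Sp .
\]
Thus
\begin{equation}\label{eq:e2}
 \Big|\E\int_0^\sigma Q-\sigma Q(z_0,w_0)\Big|\le\sigma S(2\delta+4p).
\end{equation}

\emph{Step 4: the integrator.} Let $\xi=\|u\|^2/d$ and
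$W_i^\circ=1-e^{-\beta\lambda_id\tau}$. Concavity and monotonicity give
$\min\{1,\xi\}W_i^\circ\le W_i\le\max\{1,\xi\}W_i^\circ$. Moreover,
$\E\min\{1,\xi\}\ge\E(2\xi/3-\xi^2/9)\ge1/3$, and so
$\E\max\{1,\xi\}\le5/3$. For $\chi=\max_{i\ge2}W_i/\E W_i$, which is a
function of $\|u\|$, we obtain
\begin{equation}\label{eq:Wlow}
 \E W_i\ge\tfrac13\big(1-e^{-\beta\lambda_id\tau}\big),\qquad\E\chi\le5 .
\end{equation}
By \eqref{eq:wv}, $w(\sigma)=w_0+J(z_0+\tilde z)$, where
$\tilde z=\int_0^\sigma J^\dagger J_{\sigma-s}F\,ds$ has norm at most $X$.
Therefore
\begin{multline*}
 \tfrac\sigma2[w^\top\bar J^\dagger w]_0^\sigma
 =\sigma w_0^\top\bar J^\dagger Jz_0+\tfrac\sigma2z_0^\top J\bar J^\dagger Jz_0\\
 +\sigma\tilde z^\top J\bar J^\dagger\big(w_0+Jz_0+\tfrac12J\tilde z\big).
\end{multline*}
The first term has mean $\sigma w_0^\top z_0$, because $w_0$ lies in the
range of $\bar J$. This cancels the cross term of $-\sigma Q(z_0,w_0)$.
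Since $0\preceq J\bar J^\dagger\preceq d\chi\Pi$, the last term is at most
$\sigma d\chi X(\|\Pi w_0\|+\|\Pi z_0\|+X/2)$ in absolute value.
Conditioning on $\|u\|$ and using \eqref{eq:X} and \eqref{eq:Wlow} bounds
its mean by
\begin{equation}\label{eq:e3}
 5\sigma p\big(\sqrt2S+p/2\big)\le18\sigma^2S^2 .
\end{equation}

The errors \eqref{eq:e1}, \eqref{eq:e2}, and \eqref{eq:e3} sum to at most
$4.5\sigma S\delta+31.2\sigma^2S^2$. The claim follows from
$4.5\sigma S\delta\le\delta^2/4+20.25\sigma^2S^2$.
\end{proof}

The next lemma uses the fact that many small projections can turn a vector
with little loss of length. Hundal~\cite{Hundal} used this fact in his
counterexample for alternating projections.

\begin{lem}[Turning with little loss]\label{lem:turn}
Let $m_f<1$. There are $K,\gamma>1$ and a convex function
$\varphi:\R^2\to[0,\infty)$, positively homogeneous of degree two and with
Lipschitz gradient, such that:
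\begin{enumerate}
\item[(a)] $\varphi(\xi)=0$ if and only if $\xi_2\ge K(\xi_1)_+$;
\item[(b)] $0\le\partial_1\varphi\le-K\partial_2\varphi$;
\item[(c)] the flow $\xi'=-\nabla\varphi(\xi)$ from $(1,0)$ has
$\xi_2=\gamma m_f$ at time $1$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $\vartheta_0\in(\pi/4,\pi/2)$ with $\sin\vartheta_0>m_f$, and let
$K=\tan\vartheta_0$. For $p>0$, the function
\[
 \varphi(\xi)=\tfrac12\int_0^{\vartheta_0}e^{-pt}
 (\xi_1\sin t-\xi_2\cos t)_+^2\,dt
\]
has all the stated properties except possibly (c). In polar coordinates
$(\varrho,\vartheta)$ with $0\le\vartheta<\vartheta_0$, its gradient flow is
\begin{align*}
 (\log\varrho)'&=-e^{-p\vartheta}\int_0^{\vartheta_0-\vartheta}
 e^{-pt}\sin^2t\,dt,\\
 \vartheta'&=e^{-p\vartheta}\int_0^{\vartheta_0-\vartheta}
 e^{-pt}\sin t\cos t\,dt .
\end{align*}
So $\vartheta$ increases to $\vartheta_0$. The ratio
$-d\log\varrho/d\vartheta$ is the average of $\tan t$ over
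$[0,\vartheta_0-\vartheta]$ with weight $e^{-pt}\sin t\cos t$. It is at
most the same average over $[0,\vartheta_0]$, which tends to zero as
$p\to\infty$. For large $p$, the coordinate $\xi_2=\varrho\sin\vartheta$
therefore exceeds $m_f$ at some finite time $T$. Replacing $\varphi$ by
$T\varphi$ gives (c).
\end{proof}

\begin{lem}[A hit in high dimension]\label{lem:hit}
Fix $r,\eta,\sigma$. As $d\to\infty$, the state map of \eqref{eq:red} over
a hit on $n$ converges, uniformly on bounded sets, to the following
continuous map. Add $a_n$ to $w_n$ and set $a_n=0$. Then, with $a_n$ and
all $w_i$, $i\ne n$, held fixed, run for time $\sigma$ the system
\begin{equation}\label{eq:hit}
\begin{gathered}
 a_i'=-\partial_{a_i}f-w_i\ \ (i\ne n),\qquad b'=-\nabla_bf,\\
 w_n'=-\partial_{a_n}f-w_n .
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
Use $q_n=a_n+w_n$ as a variable in place of $w_n$. Then $g_d$ appears only
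in the term $-g_da_n$ of $a_n'$, which cannot increase the Euclidean norm.
By Gronwall's inequality, the state is bounded on $[0,\sigma]$ uniformly in
$d$. Hence $|a_n(s)|=O(e^{-g_ds}+1/g_d)$. The remaining variables satisfy
\eqref{eq:hit}, with $q_n$ in place of $w_n$, up to a forcing of size
$O(|a_n|)$. Its integral tends to zero, so a second application of
Gronwall's inequality proves the claim.
\end{proof}

\begin{lem}[An expanding cone]\label{lem:cone}
Let $T_n(w)$ be the $w$-component of the image of $(Z(w),w)$ under the
limit map of Lemma~\ref{lem:hit}. For $m_f<1$ there are $\gamma_0>1$, an
integer $r$, and a cone $\mathcal K\subset(0,\infty)^r$ with
$\mathcal K\cap\{\|w\|_\infty=1\}$ compact and nonempty, such that the
following holds. For every $H_1$ there are $\eta,\sigma>0$ for which each
composition of at most $H_1$ maps $T_n$ that uses every index maps
$\mathcal K$ into its interior and multiplies $\|w\|_\infty$ by more than
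$\gamma_0$.
\end{lem}

\begin{proof}
Let $r\ge2$. By homogeneity, $T_n(\omega)=\eta T_n(\omega/\eta)$. We
compute its limit from the initial value $w=\omega/\eta$, first as
$\sigma\to0$ and then as $\eta\to0$. All limits below are uniform for
$\omega$ in compact subsets of $(0,\infty)^r$.

\emph{Step 1: the starting point.} As $\sigma\to0$, the penalized minimizer
$Z(w)$ tends to the minimizer of $\frac{m_f}2\|(a,b)\|^2+w^\top a$ on
$\{\Psi=0\}$. The convergence is locally uniform because $Z$ is
$1/m_f$-Lipschitz. By Lemma~\ref{lem:turn}(a), this set is parametrized by
\[
 a_i/\eta=K(b_{i-1})_+-b_i+\xi_i,\qquad\xi_i\ge0 .
\]
In these variables the objective is $\frac{m_f}2\|a\|^2$ plus
\begin{equation}\label{eq:obj}
 \sum\nolimits_i\Big(\tfrac{m_f}2b_i^2-\omega_ib_i
 +K\omega_{i+1}(b_i)_++\omega_i\xi_i\Big).
\end{equation}
Expression \eqref{eq:obj} is coercive in $(b,\xi)$ and is nonpositive at
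the minimizer. So $(b,\xi)$ stays bounded as $\eta\to0$, and $a=O(\eta)$.
It follows that $(b,\xi)$ tends to the unique minimizer of \eqref{eq:obj},
which has $\xi=0$ and
\begin{equation}\label{eq:b}
 b_i(\omega)=(\omega_i-K\omega_{i+1})_+/m_f .
\end{equation}

\emph{Step 2: the hit.} In the time $s/\sigma\in[0,1]$, system
\eqref{eq:hit} tends as $\sigma\to0$ to the gradient flow of $\Psi$
restricted to $\{a_n=0\}$, together with $w_n'=-\partial_{a_n}\Psi$. Along
this flow $\|(a,b)\|$ does not increase, so it is bounded uniformly in
$\eta$. Write $\partial_j\varphi_i$ for $\partial_j\varphi$ evaluated at
$(b_{i-1},b_i+a_i/\eta)$. For $i\ne n$ we have
$\eta a_i'=-\partial_2\varphi_i\ge0$. Thus
$\int_0^1|\partial_2\varphi_i|=O(\eta)$, and
$\int_0^1|\partial_1\varphi_i|=O(\eta)$ by Lemma~\ref{lem:turn}(b). Now
\begin{gather*}
 b_{n-1}'=-\partial_1\varphi_n-\partial_2\varphi_{n-1},\qquad
 b_n'=-\partial_2\varphi_n-\partial_1\varphi_{n+1},\\
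 \eta w_n'=-\partial_2\varphi_n .
\end{gather*}
By Gronwall's inequality, $(b_{n-1},b_n)$ follows the gradient flow of
$\varphi$ up to $O(\eta)$. The increments of $\eta w_n$ and $b_n$ also
agree up to $O(\eta)$.

Hence $T_n$ tends to the following map $T_n^0$. Run the gradient flow of
$\varphi$ for unit time from $(b_{n-1}(\omega),b_n(\omega))$, and add the
increment of its second coordinate to $\omega_n$. This increment is
nonnegative, so $T_n^0$ is a continuous self-map of $(0,\infty)^r$.

\emph{Step 3: the cone.} Let $\gamma_0=(1+\gamma)/2$ and
$\delta=(\gamma-1)/(2r)$. Choose $r$ so large that
$\gamma K\gamma_0^{1-r}<\delta<1$. Let $\mathcal K_n$ be the set of
$\omega\in(0,\infty)^r$ with
\[
 |\omega_{n-j+1}/\omega_{n-j}-\gamma|\le j\delta,\qquad j=1,\dots,r-1,
\]
and let $\mathcal K=\bigcup_n\mathcal K_n$. On $\mathcal K_n$ all these
ratios exceed $\gamma_0$. Thus $\omega_n=\|\omega\|_\infty$ and
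$\omega_{n+1}\le\gamma_0^{1-r}\omega_n$. By \eqref{eq:b}, $b_n(\omega)>0$
and every other $b_i(\omega)$ is zero.

For $i\ne n+1$, the pair $(b_{i-1},b_i)=(0,b_i)$ is a zero of $\varphi$, so
$T_i^0$ is the identity on $\mathcal K_n$. For $i=n+1$ the pair is
$(b_n,0)$. By Lemma~\ref{lem:turn}(c) and homogeneity, $T_{n+1}^0$ replaces
$\omega_{n+1}$ by
\[
 \omega_{n+1}+\gamma m_fb_n=\gamma\omega_n-(\gamma K-1)\omega_{n+1}.
\]
The ratio of this value to $\omega_n$ differs from $\gamma$ by less than
$\delta$. The other ratios defining $\mathcal K_{n+1}$ are unchanged, and
their tolerances have grown by $\delta$. So $T_{n+1}^0$ maps $\mathcal K_n$
into the interior of $\mathcal K_{n+1}$ and multiplies $\|\omega\|_\infty$
by more than $\gamma_0$.

This proves the assertion for the maps $T_n^0$. It consists of finitely
many open conditions on the compact set
$\mathcal K\cap\{\|\omega\|_\infty=1\}$. It therefore holds for the maps
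$T_n$ once $\eta$ and then $\sigma$ are small enough, and it extends to all
of $\mathcal K$ by homogeneity.
\end{proof}

\end{document}
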